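# Three Buffer-size Laws for Random Linear Network Coding in Periodic Erasure Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine the order of the buffer size that Random Linear Network Coding (RLNC) needs in every periodic erasure network. Such a network repeats a fixed cell over a torus of side $W$, between a common source and destination. Its links erase packets independently, with probabilities strictly between 0 and 1. The answer is governed by a number $r$ computed from a maximum flow of the cell. For small $\epsilon$, and up to factors depending only on the cell, the smallest buffer that gives a fraction $1-\epsilon$ of the min-cut is $1/\epsilon$ if $r=0$, is $1/(\epsilon W)+\log^{3/2}(1/\epsilon)$ if $r=1$, and is $1/(\epsilon W^r)+\log(1/\epsilon)$ if $r\ge2$. RLNC attains these orders over every finite field. No scheme improves on them, even with advance knowledge of all erasures. The exponent $3/2$ comes from the planar random-field Ising model. We also bound the throughput loss in arbitrary bounded-degree networks, and show that the $\log^{3/2}(1/\epsilon)$ law holds for sufficiently wide honeycomb meshes uniformly in their length.

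## I. Introduction

When relays have unlimited memory, RLNC carries packets across an erasure network at the min-cut rate [2], [3]. A relay that holds only $m$ packets cannot absorb every burst of losses, and the throughput falls below the min-cut. The buffer size also sets the cost of each coding operation. One therefore wants to know the smallest $m$ that retains a fraction $1-\epsilon$ of the min-cut, and how it depends on the topology.

Lun et al. [4] introduced a finite-buffer form of RLNC and analyzed a single relay. Vellambi, Torabkhani and Fekri [5] studied line networks. For acyclic networks with $n$ relays, Torabkhani, Vellambi, Beirami and Fekri [1] described the scheme over large fields by a Markov chain with $2^n-1$ state variables. They evaluated this chain by simulation and left analytical throughput estimates open. Haeupler, Kim and Médard [7] proved that over large fields the scheme delivers as much as routing with hindsight. This identifies the throughput with a minimum cut in a random time-expanded graph, but does not evaluate that cut. Bounding the required buffer size is posed as an open problem in [6].

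The closest results on large systems come from other models. Martin [8] treated long lines of queues with blocking. Kanoria, Montanari, Tse and Zhang [9] studied energy storage on grids, and observed that storage makes time an additional dimension for averaging. On a one-dimensional grid, their causal controller has a shortfall that is exponentially small in the square root of the storage. Their matching lower bound assumes a conjecture that has $\log N$ where estimate (2) below has $\log^{3/4}N$. That estimate goes back to the grid matching theorem of Leighton and Shor [10] and to Talagrand [11]. We use it in the form given by Ding and Wirth [12] for the random-field Ising model.

The objective of this paper is to find the relation between throughput and buffer size in networks far too large for the Markov chain. We group the relays into *pools*, which are held together by links whose flow can be both raised and lowered. In a periodic network, each pool lying between two minimum cuts has a dimension. Let $r$ be the smallest of these dimensions. Our main result, Theorem 3, gives the following classification for a fixed cell with nontrivial, independent erasures, uniformly in the width $W$ and the field size.

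| $r$ | Fraction of the min-cut lost | Buffer needed for a small loss $\epsilon$ |
|---|---|---|
| $0$ | $\Theta(1/m)$ | $\Theta(1/\epsilon)$ |
| $1$ | $\Theta\big(\frac1{mW}\big)+\exp(-\Theta(m^{2/3}))$ | $\Theta\big(\frac1{\epsilon W}+\log^{3/2}\frac1\epsilon\big)$ |
| $\ge2$ | $\Theta\big(\frac1{mW^r}\big)+\exp(-\Theta(m))$ | $\Theta\big(\frac1{\epsilon W^r}+\log\frac1\epsilon\big)$ |

The converses hold for all schemes, so the table describes the finite-buffer capacity itself. Two further results need no periodicity. In any bounded-degree network, each pool costs $O(1/m)$ packets per epoch and each relay costs a further $\exp(-\Omega(m^{2/3}))$ (Theorem 1). If, in addition, neighborhoods grow polynomially, all pools are large and link rates are bounded below, then the relative loss has a bound independent of the network size (Theorem 2).

Section II defines the model. Section III gives the bounds for general networks, and Section IV proves the classification. Section V presents examples, and Section VI concludes. Three proofs are placed in the appendices.

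## II. Problem Setup and Challenges

We use the model of [1], except that cycles and parallel links are allowed. A network is a directed graph with two *terminals*, the source $s$ and the destination $d$, and $n$ relays. Each relay meets at most $\Delta$ links, where $\Delta\ge2$. There are no loops, and no link enters $s$, leaves $d$, or joins $s$ to $d$. In each epoch every link is used once, in a fixed order. A transmission on link $e$ succeeds with probability $p_e>0$, independently of all others.

A *flow* $f$ satisfies $0\le f_e\le p_e$ and is conserved at the relays. A *cut* is a set of nodes containing $s$ but not $d$. We write $\mathcal C_\infty$ for the maximum flow value, which is the min-cut capacity. Note that $\mathcal C_\infty\le\Delta n$.

The coding scheme is that of [1], [4], over an arbitrary field $\mathbb F_q$. Each relay has $m$ slots, initially zero. The source sends a new packet in each transmission. A relay sends a uniformly random linear combination of its slots. On receiving a packet $y$, it draws a uniform $\beta\in\mathbb F_q^m$ and adds $\beta_i y$ to slot $i$. As in [1], the destination knows the coefficients, and their overhead is not counted.

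Let $\rho_T$ be the rank of the linear map from the source packets to the packets received by $d$ in $T$ epochs. The throughput is
$$\mathcal C_m=\lim_{T\to\infty}\mathbb E\rho_T/T .$$
The limit exists because $\rho_T$ is an additive functional of a finite Markov chain. Its state is the space of buffer contents consistent with all-zero receptions at $d$. Changing one epoch changes $\rho_T$ by a bounded amount, so $\rho_T/T\to\mathcal C_m$ almost surely. An outer random linear code turns this rank into decodable packets. No constant in this paper depends on $q$ or on the order of the links.

The difficulty is that the cut limiting the throughput moves with time. A set of relays can change sides whenever the erasures favor it, and the set can have any shape in space and time. For a fixed network and very large $m$, the leading loss comes from moving whole pools. For a wide network with small buffers, irregular parts of a pool matter at every scale.

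## III. Throughput Bounds for General Networks

We first compare RLNC with cuts and flows in space and time. Let $X_t(S)$ be the number of successful transmissions leaving the cut $S$ in epoch $t$. The first lemma is the standard cut-set bound; compare [7].

**Lemma 1.** *For any cuts $S_1,\dots,S_T$, which may depend on the erasures,*
$$\rho_T\le\sum_{t\le T}X_t(S_t)+m\sum_{t<T}|S_t\setminus S_{t+1}|. \tag{1}$$

*Proof.* List the packets that leave $S_t$ in epoch $t$, and the buffer of each relay in $S_t\setminus S_{t+1}$ at the end of that epoch. By induction on the transmissions, this list determines everything held outside the current cut. In particular, it determines all packets received by $d$. ∎

The same list determines the receptions under any scheme in which the message-dependent state of a relay consists of $m$ packets. The scheme may be nonlinear and may know all erasures in advance. The expected right side of (1) thus bounds the mutual information, in packets. By Fano's inequality, every converse below applies to all such schemes.

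For achievability, let $m\ge4\Delta+4$, and group the epochs into *frames* of length $\ell=\lfloor m/(4\Delta+4)\rfloor$. Let $a_e(t)$ be the fraction of transmissions on $e$ that succeed in frame $t$.

**Definition 1.** A *schedule* for $T$ frames consists of real link loads $\phi_e(t)$, $1\le t\le T$, and storage levels $b_v(t)\in[-1,1]$, $0\le t\le T$. Its *value* is the total load on the links into $d$. Its *defect* is the sum of two kinds of errors:

- for each link and frame, the distance of $\phi_e(t)$ from $[0,a_e(t)]$;
- for each relay and frame, the absolute difference between $b_v(t)-b_v(t-1)$ and the net load entering $v$.

**Lemma 2.** *Let $\theta=1-6\cdot2^{-m/4}$. For any schedules, chosen with full knowledge of the erasures,*
$$\mathcal C_m\ge\theta\,\limsup_{T\to\infty}\ \mathbb E[\text{value}-\text{defect}]/T .$$

*Proof.* See Appendix A. ∎

Schedules are only a tool of the analysis. The relays never compute one.

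**Definition 2.** Fix a maximum flow $f$ and $\delta\in(0,1]$. A link is *loose* if $\delta\le f_e\le p_e-\delta$. A *pool* is a connected component of the undirected graph formed by the relays and the loose links between them.

Loose links let the relays of a pool share their buffers. How far this sharing extends depends on the following known estimate. For a finite set $A\subset\mathbb Z^2$, let $\partial A$ be the set of lattice edges with exactly one end in $A$. For a vector $\zeta$, write $\zeta(A)=\sum_{x\in A}\zeta_x$. If $\zeta$ is standard Gaussian on an $N\times N$ box and $N\ge7$, then
$$\frac1c\log^{3/4}N\le\mathbb E\max_A\frac{\zeta(A)}{|\partial A|}\le\mathbb E\max_A\frac{|\zeta(A)|}{|\partial A|}\le c\log^{3/4}N. \tag{2}$$
Here $c$ is absolute, and $A$ ranges over the nonempty subsets of the box. This is proved for connected sets in [12, Theorem 1.6, Proposition 2.2 and Eq. (11)]. The ratio of a general set is at most that of its best component.

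Call a random vector $Z$ *$\sigma$-subgaussian* if $\mathbb E\exp\langle x,Z\rangle\le\exp(\sigma^2\|x\|_2^2/2)$ for all $x$. Orthogonal projections preserve this property. If $Z$ is indexed by a box, a *transport* of $Z$ is a signed flow on the edges of the box whose net outflow at each site $x$ is $Z_x$.

**Lemma 3.** *Let $B\subset\mathbb Z^h$, $h\ge2$, be a box with all sides between $N$ and $\Lambda N$. Let $Z$ be $\sigma$-subgaussian on $B$, with $Z(B)=0$. For each $u\ge0$, with probability at least $1-2\exp(-u^2)$, there is a transport of $Z$ bounded on every edge by*
$$c(h,\Lambda)\,\sigma\,\big(\log^\gamma(3N)+u\big),$$
*where $\gamma=3/4$ if $h=2$ and $\gamma=1/2$ if $h\ge3$.*

*Proof.* See Appendix B. ∎

**Definition 3.** A *route* is a walk along loose links, ignoring their directions. A *tile* is a set of relays identified with a box in $\mathbb Z^j$, $j\ge1$, with a route joining the ends of each box edge. A *tiling* is a family of disjoint tiles, together with a route to a terminal from every relay that carries flow and lies in no tile. It has *parameter* $\Lambda$ if the dimension and side ratios of each tile are at most $\Lambda$, and all routes together use each link at most $\Lambda$ times.

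**Lemma 4.** *There is $c=c(\Delta,\delta,\Lambda)$ with the following property. Suppose that a tiling with parameter $\Lambda$ has $M$ tiles. Suppose that the sides of its one-dimensional tiles are at most $\exp(m^{2/3}/c)$, and those of its other tiles are at most $\exp(m/c)$. Then*
$$\mathcal C_\infty-\mathcal C_m\le c\,\big(M/m+n\exp(-m/c)\big).$$

*Proof.* By enlarging $c$, we may assume that $m$ is large. Start with the loads
$$\phi_e(t)=f_e\,a_e(t)/p_e\in[0,a_e(t)].$$
Their mean value is $\mathcal C_\infty$ per frame. Let $Z_v(t)$ be the net load entering relay $v$, so that $|Z_v(t)|\le\Delta$. For any array $x$, extended by zero at the terminals, conservation of $f$ gives
$$\langle x,Z\rangle=\sum_t\sum_{e=(u,v)}(x_{v,t}-x_{u,t})\,(\phi_e(t)-f_e).$$
The squared coefficients sum to at most $2\Delta\|x\|_2^2$. By Hoeffding's lemma, $Z$ is $\sigma$-subgaussian with
$$\sigma^2=\Delta/(2\ell)=\Theta(1/m). \tag{3}$$

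We cancel $Z$ by storage and by corrections sent along the routes. A correction raises the load on links traversed forward and lowers it on links traversed backward. Put $\kappa=\delta/(2\Lambda)$.

*Relays outside the tiles.* If such a relay carries no flow, then $Z_v=0$. Otherwise, send $Z_v(t)$ along its route to a terminal. This amount has mean zero, and exceeds $\kappa$ in absolute value with probability $\exp(-\Omega(m))$.

*The average over a tile.* Let a tile have $w$ relays, and let $\bar Z(t)$ be the average of $Z_v(t)$ over them. These averages are independent and centered, with variance at most $\sigma^2/w$. Put $x_0=0$ and
$$x_{t-1}+\bar Z(t)=x_t+o_t,$$
where $x_t$ is the point of $[-\frac12,\frac12]$ nearest to the left side. Then $(x_t+o_t)^2\ge x_t^2+|o_t|$. Taking expectations and summing gives $\sum_{t\le T}\mathbb E|o_t|\le T\sigma^2/w$. Store $x_t$ at every relay of the tile. The resulting defect $w|o_t|$ averages at most $\sigma^2$ per frame.

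*Deviations from the average.* Let $N$ be the shortest side of the tile, and split time into windows of $N$ frames. The product of a $j$-dimensional tile and a window is a box in $\mathbb Z^{j+1}$. On this box, $Z-\bar Z$ is $\sigma$-subgaussian with sum zero.

Apply Lemma 3 with $u$ a small multiple of $\sqrt m$. By (3) and the assumed bounds on the sides, a transport bounded by $\kappa$ exists with probability $1-\exp(-\Omega(m))$. In particular, for $j=1$ we need $m^{-1/2}\log^{3/4}(3N)$ to be small, which is the source of the exponent $2/3$.

When the transport exists, add its flow on the time edges to the storage levels, and send its flow on the other edges along their routes. The levels remain in $[-1,1]$. When it does not exist, accept a defect of at most $2\Delta w$ per frame. Since $w\le\exp(\Lambda m/c)$, the expected defect from this case is $\exp(-\Omega(m))$ per frame if $c$ is large. An incomplete last window does not affect the limit.

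*Link constraints.* Only loose links have been corrected. If $e$ is loose and $a_e(t)\ge p_e/2$, its initial load is at least $\delta/2$ from both ends of $[0,a_e(t)]$. So its corrected load is feasible unless $a_e(t)<p_e/2$ or a route through $e$ carries more than $\kappa$. This has probability $\exp(-\Omega(m))$, because $p_e\ge2\delta$. The defect is then at most $\Lambda\Delta$.

The corrections leave the mean value unchanged. The total expected defect per frame is $O(M/m)+n\exp(-\Omega(m))$. Lemma 2 and $\mathcal C_\infty\le\Delta n$ complete the proof. ∎

**Theorem 1.** *If a network has $k$ pools for some maximum flow and some $\delta$, then for all $m$ and $q$,*
$$\mathcal C_\infty-\mathcal C_m\le c\left(\frac km+n\exp(-m^{2/3}/c)\right),\qquad c=c(\Delta,\delta).$$

*Proof.* Consider a tree with degrees at most $\Delta$ and more than $\Delta N$ vertices. Removing the edge from a centroid to its largest branch leaves two trees with at least $N$ vertices each. Hence every pool with at least $N$ relays splits into trees of loose links, each with between $N$ and $\Delta N$ relays. For a smaller pool, take one spanning tree.

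List each tree in depth-first order, and join consecutive relays by their path in the tree. This makes a one-dimensional tile whose routes use each link at most twice. There are at most $k+n/N$ tiles.

Let $c'$ be the constant of Lemma 4 for $\Lambda=2$, and apply that lemma with $N=\lfloor\exp(m^{2/3}/c')/\Delta\rfloor$. If $N=0$, then $m$ is bounded and the claim follows by enlarging $c$. ∎

Section IV shows that both terms are needed and that the exponent $2/3$ cannot be improved. However, Theorem 1 adds the losses of pools in series, so it weakens as the network gets longer. The next result removes this dependence. Say that a network has *growth* $(\Lambda,D)$ if, for every $R$, each relay has at most $\Lambda(R+1)^D$ relays within $R$ hops. Hops ignore directions and avoid the terminals.

**Theorem 2.** *Suppose that a network has growth $(\Lambda,D)$, that $p_e\ge\delta$ for all links, and that every pool has at least $w$ relays. Then for all $m$ and $q$,*
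$$\mathcal C_\infty-\mathcal C_m\le c\left(w^{-1/2}+\exp(-m^{2/3}/c)\right)\mathcal C_\infty,\qquad c=c(\Delta,\delta,\Lambda,D).$$

*Proof.* See Appendix C. ∎

## IV. Matching Bounds in Periodic Networks

A *cell* is a finite network with positive min-cut and $0<p_e<1$ on every link. Loops at relays are allowed in a cell. Each link $e$ between relays carries a *shift* $\nu_e\in\mathbb Z^D$.

The periodic network $G_W$ has a relay $(v,g)$ for each relay $v$ of the cell and each $g\in\mathbb Z_W^D$. A link $e=(u,v)$ between relays gives the links $(u,g)\to(v,g+\nu_e)$. The terminals are shared, and their links are copied once for each $g$. Copies of $e$ have success probability $p_e$, and any resulting loops are discarded. Lifting a maximum flow and a minimum cut shows that the min-cut of $G_W$ is $W^D$ times that of the cell.

By averaging, choose a maximum flow $f$ of the cell such that $0<f_e<p_e$ whenever this holds in some maximum flow. Choose $\delta$ so that all these links are loose. Every other link is *full* ($f_e=p_e$) or *idle* ($f_e=0$).

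**Definition 4.** A pool $K$ of the cell is *critical* if it meets a full link and has no loose link to a terminal. Let $H_K\subseteq\mathbb Z^D$ be the group of total shifts of closed routes in $K$, where a link traversed backward contributes $-\nu_e$. The *dimension* of $K$ is the rank of $H_K$. Let $r$ be the smallest dimension of a critical pool. If there is none, put $r=\infty$ and read $W^{-r}$ as $0$.

**Theorem 3.** *Let $\alpha=2/3$ if $r=1$, and $\alpha=1$ otherwise. There is a constant $c$, depending only on the cell, such that $G_W$ satisfies*
$$\frac1c\left(\frac{W^{-r}}m+\exp(-c\,m^\alpha)\right)\le1-\frac{\mathcal C_m}{\mathcal C_\infty}\le c\left(\frac{W^{-r}}m+\exp(-m^\alpha/c)\right)$$
*for all $W\ge1$, all $m\ge1$ and all $q$. The lower bound on the loss holds for every scheme with buffers of $m$ packets.*

Solving for $m$ gives the last column of the table in Section I, for all $\epsilon$ below a threshold depending only on the cell. The proof uses a consequence of the Picard–Queyranne description of minimum cuts [13].

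**Lemma 5.** *Let $K$ be a critical pool. Every link inside $K$ is loose. There is a minimum cut $S$ of the cell, disjoint from $K$, such that $S\cup K$ is also a minimum cut and some link goes from $S$ to $K$.*

*Proof.* For a link $e=(u,v)$, the residual graph has an arc $u\to v$ if $f_e<p_e$, and an arc $v\to u$ if $f_e>0$. A cut is minimum exactly when no residual arc leaves it. No residual cycle uses a full or idle link, since pushing a little flow around it would contradict the choice of $f$. Thus $K$ is a strongly connected component of the residual graph, and its internal links are loose.

Decompose $f$ into paths and cycles. A full link meeting $K$ lies on none of the cycles, so one of the $s$–$d$ paths meets $K$. Reversing this path shows that $d$ reaches $K$, and $K$ reaches $s$, in the residual graph.

Let $S$ consist of the nodes outside $K$ that are reachable from $K$. Then $s\in S$, $d\notin S$, and no residual arc leaves $S$ or $S\cup K$. Links entering a minimum cut are idle, so the path enters $K$ from $S$. ∎

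*Proof of Theorem 3.* All constants may depend on the cell.

**The shape of a pool.** Let $K$ be a critical pool of dimension $j$. Relabel the copies of each relay by a translation, so that the shifts vanish on a spanning tree of $K$. The shifts of the links inside $K$ then generate $H_K$. Write $K_g=K\times\{g\}$.

By the Smith normal form, $\mathbb Z^D$ has a basis $z_1,\dots,z_D$ such that $\mu_1z_1,\dots,\mu_jz_j$ is a basis of $H_K$, for some positive integers $\mu_i$. The image of $H_K$ in $\mathbb Z_W^D$ is therefore a $j$-dimensional torus with sides
$$W/\gcd(W,\mu_i)\in[W/\mu_i,\,W].$$
Each coset of this torus indexes the copies $K_g$ in one pool of $G_W$. A link inside that pool joins copies at bounded distance in the torus.

For each $v\in K$ and $i\le j$, fix a closed route at $v$ with shift $\mu_iz_i$. Its lifts join the copies of $v$ that are neighbors in direction $i$ of the torus. All these lifts together use each link a bounded number of times.

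**Upper bound.** We construct a tiling whose parameter $\Lambda\ge2$ depends only on the cell. We may assume that $m$ is large.

If a pool of the cell has a loose link to a terminal, fix a route from each of its relays to that terminal, and lift these routes. Any other noncritical pool is joined to the rest of the cell only by idle links. We set the flow inside it to zero.

In a critical pool of dimension $0$, make each copy of a relay a tile by itself. For dimension $j\ge1$, let $N_j$ be the largest side allowed by Lemma 4, divided by $\Lambda$ and rounded down. The copies of one relay in one coset form a torus. If all its sides are at least $N_j$, cut it into boxes with sides between $N_j$ and $2N_j$. Otherwise, use the whole torus as one box.

A critical pool thus contributes $O(W^D)$ tiles if $j=0$, and $O\big(W^D(W^{-j}+N_j^{-j})\big)$ tiles if $j\ge1$. Here $N_1=\exp(\Omega(m^{2/3}))$, and $N_j=\exp(\Omega(m))$ for $j\ge2$. Since $n$ and $\mathcal C_\infty$ are both $\Theta(W^D)$, Lemma 4 gives the upper bound.

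**A loss of $\exp(-O(m))$ for every cell.** Take a minimum cut of the cell and a link $e=(u,v)$ leaving it. Lift the cut to $G_W$, and split time into windows of $m+1$ epochs.

Suppose that $u$ is a relay. Remove a copy of $u$ from the cut for any window in which its copy of $e$ always succeeds and all links entering it always fail. This lowers the first sum in (1) by at least $m+1$, and raises the second term by at most $m$. The savings add over copies and windows. Each event has probability at least $\exp(-O(m))$, which gives the claim.

If $u=s$, then $v$ is a relay. In that case, add a copy of $v$ to the cut for any window in which its copy of $e$ always succeeds and all links leaving it always fail.

**Reduction to a random-field problem.** Now let $r<\infty$. Take a critical pool $K$ of dimension $r$ and the cut $S$ of Lemma 5. Denote their lifts by $\tilde K$ and $\tilde S$.

Let $Y_g(t)$ be the number of successes in epoch $t$ from $\tilde S$ into $K_g$, minus the number from $K_g$ to nodes outside $\tilde S\cup\tilde K$. These variables are bounded, independent and identically distributed. By Lemma 5, they have mean zero and variance $\sigma_0^2>0$.

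For a set $A$ of pairs $(g,t)$, apply (1) to the cuts $S_t=\tilde S\cup\bigcup_{g:(g,t)\in A}K_g$. This gives
$$\rho_T\le\sum_{t\le T}X_t(\tilde S)-\big[Y(A)-\operatorname{cost}(A)\big]. \tag{4}$$
In each epoch, the cost counts $1$ for every link from a chosen copy of $K$ to an unchosen copy. It also counts $m|K|$ whenever a copy ceases to be chosen. The cost is subadditive in $A$. The first sum in (4) has mean $T\mathcal C_\infty$, so it suffices to choose $A$ with a large expected bracket, which we call the *saving*. Maximizing it is a ground-state problem for a random-field Ising model.

We use the mean central limit theorem [15]: a sum of $M$ independent copies of $Y$ can be coupled with a standard Gaussian $\zeta$ so that
$$\mathbb E\Big|\sum Y-\sigma_0\sqrt M\,\zeta\Big|\le c_1:=\mathbb E|Y|^3/\sigma_0^2. \tag{5}$$

**A loss of $\Omega(W^{-r}/m)$.** Let $w\le W^r$ be the size of a coset. Use windows of $\lambda m^2w$ epochs, where $\lambda$ is a large integer constant. Choose a whole coset for a whole window whenever the corresponding sum of $Y$ is positive. No link inside $\tilde K$ joins different cosets. By (5), the expected saving per coset and window is at least
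$$\sigma_0\sqrt{\lambda/(2\pi)}\;mw-c_1-m|K|w\ge mw .$$
There are $W^D/w$ cosets. Hence
$$\mathcal C_\infty-\mathcal C_m\ge\frac{W^D}{\lambda mw}. \tag{6}$$

**A loss of $\exp(-O(m^{2/3}))$ when $r=1$.** Each coset is now a cycle of length $w$. Put $N=\lceil\exp(\lambda'm^{2/3})\rceil$, for a large constant $\lambda'$. If $w<N^3$, then (6) already gives the claim. Assume that $w\ge N^3$.

A *brick* consists of $N^2$ consecutive copies of $K$ during $mN^2$ consecutive epochs. A *panel* is an $N\times N$ array of bricks. Disjoint panels cover at least half of each cycle at all times.

Identify the bricks of a panel with an $N\times N$ box. A set $A$ of bricks costs at most $c_2mN^2|\partial A|$. Indeed, a boundary edge in the time direction costs at most $m|K|N^2$. A boundary edge in the space direction is crossed by a bounded number of links in each of $mN^2$ epochs.

Each brick contains $mN^4$ variables. Couple the brick sums to independent Gaussians $\zeta$ using (5), and let $A$ attain $Q=\max_A\zeta(A)/|\partial A|$. Choose $A$ if $\sigma_0\sqrt m\,Q\ge c_2m$, and choose nothing otherwise. The coupling errors of the $N^2$ bricks have expected absolute sum at most $c_1N^2$. Since $|\partial A|\ge1$, the expected saving in the panel is at least
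$$N^2\big(\sigma_0\sqrt m\;\mathbb EQ-c_2m-c_1\big).$$

By (2), $\mathbb EQ$ is at least a constant times $(\lambda')^{3/4}\sqrt m$. For large $\lambda'$, the expected saving is therefore at least $mN^2$. A panel contains $mN^6$ pairs $(g,t)$, so
$$\mathcal C_\infty-\mathcal C_m\ge\frac{W^D}{2N^4}=W^D\exp(-O(m^{2/3})).$$
The larger of two lower bounds is at least half their sum. This completes the proof. ∎

## V. Examples

Let every link succeed with probability $p\in(0,1)$. Start from the cell
$$s\to u_1\to v_1\to u_2\to v_2\to\cdots\to u_L\to v_L\to d .$$
Replace each link $u_i\to v_i$ by one link for each shift in a set $\Sigma$, and give the remaining links between relays shift zero. The min-cut is $pW^D$ for every nonempty $\Sigma$. When $|\Sigma|\ge2$, splitting the flow evenly shows that the critical pools are the pairs $\{u_i,v_i\}$. For fixed $L$, small $\epsilon$ and $W\ge1/\epsilon$, Theorem 3 gives the following buffer sizes.

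| Shifts $\Sigma$ | Network | $r$ | Buffer size |
|---|---|---|---|
| $\{0\}$ | parallel lines | 0 | $\Theta(1/\epsilon)$ |
| $\{0,1\}$ | honeycomb mesh | 1 | $\Theta(\log^{3/2}(1/\epsilon))$ |
| $\{(0,0),(1,0),(0,1)\}$ | diamond lattice | 2 | $\Theta(\log(1/\epsilon))$ |

All three networks are acyclic, so all three laws occur within the model of [1]. The extra links of the honeycomb add nothing to the min-cut, yet they reduce the buffer from polynomial to polylogarithmic in $1/\epsilon$.

The number $r$ is not determined by the geometric dimension of the network. For instance, take a line cell, double every link, and give each pair between relays the shifts $0$ and $1$. This produces a square mesh in which every link is full. It has $r=0$ and needs buffers of order $1/\epsilon$.

For the honeycomb, the length need not be fixed.

**Corollary 1.** *There are $c,\epsilon_0>0$, depending only on $p$, with the following property. For $\epsilon<\epsilon_0$, $W\ge c\,\epsilon^{-2}$, every $L$ and every $q$, the smallest buffer with which RLNC attains a fraction $1-\epsilon$ of the honeycomb's min-cut lies between $c^{-1}\log^{3/2}(1/\epsilon)$ and $c\log^{3/2}(1/\epsilon)$. The lower bound holds for every scheme.*

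*Proof.* The honeycomb has $\Delta=3$ and growth $(4,2)$. With $\delta=p/2$, each pool has $2W$ relays. Theorem 2 gives the upper bound. For the lower bound, use $K=\{u_1,v_1\}$ and $S=\{s\}$ in the last step of the proof of Theorem 3. The constants there do not depend on $L$. ∎

## VI. Conclusion and Future Work

In a periodic erasure network, the order of the buffer needed to approach the min-cut is determined by the width and by the smallest dimension of a critical pool. In wide networks, exactly three laws occur. RLNC attains each of them over any finite field, without feedback or knowledge of the topology.

We have not determined the constants in the exponents. We also do not know whether Theorem 2 needs its growth assumption, or whether its term $w^{-1/2}$ can be reduced to $1/(mw)$. Finally, our schedules use future erasures. This costs RLNC nothing, but the proofs do not show that causal routing with feedback attains the $\log^{3/2}(1/\epsilon)$ law.

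## Appendix A: Proof of Lemma 2

Fix the erasures. We first turn the schedule into an exact flow, and then show that RLNC realizes it. For large fields, the second step follows from [7]. To cover every field, we track the probability that buffers vanish, in the spirit of the projection analysis in [6].

**An exact flow.** Form a graph with vertices $s$, $d$ and $(v,t)$, for relays $v$ and frames $t\le T$. In frame $t$, each link $e$ gives an arc of capacity $a_e(t)$. Join $(v,t)$ and $(v,t+1)$ by an undirected edge of capacity $1$.

Put the loads on the arcs and the storage levels on the undirected edges. Omitting $b_v(0)$ and $b_v(T)$ adds at most $2n$ to the conservation errors. Summing net inflows over the destination side of any cut shows that its capacity is at least $\text{value}-\text{defect}-2n$. Hence there is a feasible flow of value
$$F\ge\text{value}-\text{defect}-2n .$$

Multiply this flow by $\theta\ell$, and spread the amount on each arc evenly over the successful transmissions of its frame. Each transmission receives an amount in $[0,\theta]$. Let $\xi_v$ be $m/2$ plus the net amount that relay $v$ has received so far. Between frames, $|\xi_v-m/2|\le\ell$. Within a frame, $\xi_v$ moves by at most $\Delta\ell$. Thus, at all times,
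$$m/4\le\xi_v\le3m/4. \tag{7}$$
Let $J$ be the amount delivered to $d$ so far. Its final value is $\theta\ell F$.

**Realization by RLNC.** Let the source packets be independent uniform symbols of $\mathbb F_q$. For a set $U$ of relays, let $E(U)$ be the event that all buffers in $U$, and all symbols received by $d$ so far, are zero. Let $z(U)$ be its probability over the symbols and coefficients. We claim that
$$z(U)\le B(U):=q^{\,nm-J-\xi(U)}\qquad\text{for all }U. \tag{8}$$
Initially $B(U)\ge1$. Consider a successful transmission from $u$ to $v$, with assigned amount $\vartheta\le\theta$.

*Case 1: $v\notin U\cup\{d\}$.* The event $E(U)$ is unchanged, and $B(U)$ does not decrease.

*Case 2: $v\in U\cup\{d\}$ and $u\in U$.* Both before and after the transmission, $E(U)$ forces the transmitted symbol to be zero. So $E(U)$ is unchanged, and so is $B(U)$.

*Case 3: $v\in U\cup\{d\}$ and $u\notin U$.* Here $B(U)$ is multiplied by $q^{-\vartheta}$. Given the past, the transmitted symbol $y$ is uniform unless $u$ is a relay with a zero buffer. So the probability that $y=0$ and $E(U)$ holds is at most $z(U)/q+z(U\cup\{u\})$. The second term is absent if $u=s$.

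If $y\ne0$, then $E(U)$ can hold afterward only if $v$ is a relay, $E(U\setminus\{v\})$ held before, and $\beta$ takes one particular value. This has probability at most $q^{-m}z(U\setminus\{v\})$.

By (7) and (8), the new probability is at most
$$B(U)\big(q^{-1}+2q^{-m/4}\big)\le B(U)\,q^{-\theta}.$$
The last step uses $\log_q(1+2q^{1-m/4})\le6\cdot2^{-m/4}$, which holds for $q\ge2$ and $m\ge4$. This proves (8).

At the end, take $U=\emptyset$. Then $\mathbb E\,q^{-\rho_{\ell T}}=z(\emptyset)\le q^{nm-\theta\ell F}$. Jensen's inequality gives $\mathbb E\rho_{\ell T}\ge\theta\ell F-nm$. Average over the erasures, divide by $\ell T$, and let $T\to\infty$. ∎

## Appendix B: Proof of Lemma 3

**Case 1: $h=2$.** Let $\partial_BA$ be the set of edges of $\partial A$ that lie inside $B$. Since $Z(B)=0$, the max-flow min-cut theorem shows that the best bound on a transport is
$$\max_{0<|A|\le|B|/2}\frac{|Z(A)|}{|\partial_BA|}.$$

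For these sets, $|\partial A|\le(1+8\Lambda)|\partial_BA|$. To see this, note that each row or column meeting both $A$ and $B\setminus A$ contains an edge of $\partial_BA$. If no row or column lies within $A$, then at most $2|\partial_BA|$ edges of $\partial A$ leave $B$. If some row lies within $A$, then at least half of the columns meet both sets. So $|\partial_BA|\ge N/2$, while at most $4\Lambda N$ edges leave $B$. The case of a column is symmetric.

Talagrand's comparison inequality [11], [14, Section 8.6] states the following. If $Z$ is $\sigma$-subgaussian and $\mathcal X$ is a finite set of vectors, then with probability at least $1-2\exp(-u^2)$,
$$\max_{x\in\mathcal X}|\langle x,Z\rangle|\le c\,\sigma\Big(\mathbb E\max_{x\in\mathcal X}|\langle x,\zeta\rangle|+u\max_{x\in\mathcal X}\|x\|_2\Big).$$
Here $\zeta$ is standard Gaussian and $c$ is absolute.

Apply this to the vectors $\mathbf 1_A/|\partial A|$. Their norms are at most $1/4$, because $|\partial A|\ge4\sqrt{|A|}$. Estimate (2), applied to a square containing $B$, bounds the Gaussian term by $c(\Lambda)\log^{3/4}(3N)$.

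**Case 2: $h\ge3$.** Use the electrical flow. Let $\mathcal L^+$ be the pseudoinverse of the graph Laplacian of $B$. Since $Z(B)=0$, sending $\langle Z,\mathcal L^+(\mathbf 1_x-\mathbf 1_y)\rangle$ along each edge $xy$ gives a transport.

Let the sides of $B$ be $N_1,\dots,N_h$. The orthonormal eigenvectors $\psi_k$, for $0\le k_i<N_i$, are normalized products of the functions $\cos(\pi k_i(x_i-\frac12)/N_i)$. Their eigenvalues satisfy
$$\omega_k=\sum_i4\sin^2\frac{\pi k_i}{2N_i}\ge\frac{4\|k\|_2^2}{(\Lambda N)^2}.$$
For an edge $xy$, we have $(\psi_k(x)-\psi_k(y))^2\le2^h\omega_k/|B|$. Hence
$$\|\mathcal L^+(\mathbf 1_x-\mathbf 1_y)\|_2^2\le\frac{2^h}{|B|}\sum_{k\ne0}\frac1{\omega_k}\le c\,N^{2-h}\sum_{0<\|k\|_\infty<\Lambda N}\|k\|_2^{-2}\le c'(h,\Lambda),$$
where the last step uses $h\ge3$. The flow on each edge is thus $O(\sigma)$-subgaussian. A union bound over at most $h(\Lambda N)^h$ edges gives the claim. ∎

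## Appendix C: Proof of Theorem 2

We build a schedule with zero defect. When a tile meets unusual erasures, it pauses and the nearby links slow down. The pauses are tracked by a min-plus recursion, as is customary for queues with blocking [8].

Put $N=\min\{w,\lfloor\exp(m^{2/3}/c_0)\rfloor\}$, for a large constant $c_0$. We may assume that $m$ is large and $N\ge16$. Put $\tau=1-N^{-1/2}$. As in Theorem 1, split the pools into one-dimensional tiles with between $N$ and $\Delta N$ relays. Their routes stay inside the tiles and use each link at most twice. Split time into windows of $N$ frames.

**Step 1: one window.** Let $\bar a_e$ be the average of $a_e(t)$ over the window. Define
$$a'_e(t)=a_e(t)-\bar a_e+\tau p_e,\qquad\phi_e(t)=f_e\,a'_e(t)/p_e .$$
The total load on $e$ over the window is exactly $\tau Nf_e$. The net loads $Z'$ arise from the array $Z$ of Lemma 4 by subtracting each relay's time average. So $Z'$ is $\sigma$-subgaussian, with $\sigma$ as in (3), and sums to zero over the window at each relay.

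Call a tile *good* in the window if both of the following hold:

- $p_e/2\le a'_e(t)\le a_e(t)$ for all frames and all links meeting the tile;
- $Z'$ has a transport bounded by $\delta/4$ on the product of the tile and the window.

The first condition holds if $|a_e(t)-p_e|\le p_e/8$ and $\bar a_e\ge\tau p_e$ throughout. By Hoeffding's inequality and Lemma 3, a tile fails to be good with probability at most
$$\pi_0=cN^2\exp(-m/c).$$

In a good tile, send the spatial part of the transport along the routes, and call the corrected loads $\psi_e(t)$. As in Lemma 4, $0\le\psi_e(t)\le a_e(t)$ on every link meeting the tile. At each of its relays, the net load accumulated since the start of the window stays in $[-\frac14,\frac14]$.

The total of $\psi_e$ over the window is still $\tau Nf_e$. Indeed, $Z'$ sums to zero over the first $i$ relays of the tile during the window. So the transport between relays $i$ and $i+1$ has total zero.

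**Step 2: joining the windows.** Let $I_e(j)=1$ if all tiles meeting $e$ are good in window $j$, and let $I_e(j)=0$ otherwise. Call two links adjacent if they share a relay, and let $\operatorname{dist}$ be the resulting distance. Put $\eta=1/(4\Delta N)$. Define $P_e(0)=0$ and
$$P_e(j)=\min_{e'}\big[P_{e'}(j-1)+I_{e'}(j)+\eta\operatorname{dist}(e,e')\big]. \tag{9}$$
Each $P(j)$ is $\eta$-Lipschitz. It follows that $\chi_e(j)=P_e(j)-P_e(j-1)$ lies in $[0,I_e(j)]$, and differs by at most $2\eta$ between adjacent links.

In window $j$, put the load $\chi_e(j)\psi_e(t)$ on $e$, read as zero if $I_e(j)=0$. These loads are feasible. Let $b_v$ be the accumulated net load at $v$. At the end of window $j$,
$$b_v=\tau N\Big(\sum_{e\text{ into }v}f_eP_e(j)-\sum_{e\text{ out of }v}f_eP_e(j)\Big).$$
Since $f$ is conserved and $P(j)$ is Lipschitz, $|b_v|\le N\Delta\eta=\frac14$.

During a window, $b_v$ does not move if its tile is not good. If the tile is good, compare all factors $\chi_e$ at $v$ with one of them. This shows that $b_v$ moves by at most $\frac14+2\eta\Delta N=\frac34$. Thus $|b_v|\le1$ at all times, and the schedule has zero defect. Its value after $j$ windows is
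$$\tau N\sum_{e\text{ into }d}f_eP_e(j). \tag{10}$$

**Step 3: the lag.** Let $F_e(j)=j-P_e(j)$. Fix $e$ and $j$. At most $V(R)=c(R+1)^D$ links lie within distance $R$ of $e$. Let $U_R$ count the windows among $j+1,\dots,j+N$ in which one of these links has $I=0$.

Expand (9) over these $N$ windows. A minimizing sequence of links whose greatest distance from $e$ is $R$ pays at least $\eta R$ for its moves, and meets at most $U_R$ zeros of $I$. Hence
$$\exp F_e(j+N)\le\sum_{R\ge0}\ \sum_{e':\operatorname{dist}(e,e')\le R}\exp\big(F_{e'}(j)+U_R-\eta R\big).$$

Different windows are independent. So $U_R$ is independent of $F(j)$, and
$$\mathbb E\exp U_R\le\exp\big(4N\pi_0V(R)\big).$$
For $R\le2N/\eta$, the exponent on the right is at most $1$, because $\log N=O(m^{2/3})$ and $m$ is large. For $R>2N/\eta$, we have $U_R\le N\le\eta R/2$. In both cases, $\mathbb E\exp U_R\le\exp(1+\eta R/2)$.

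Over $N$ windows, $\max_e\mathbb E\exp F_e$ therefore grows by a factor of at most
$$\sum_{R\ge0}V(R)\exp(1-\eta R/2)\le cN^{D+1}.$$
By Jensen's inequality, $\mathbb EF_e(j)\le(j/N)\log(cN^{D+1})$ whenever $N$ divides $j$. Lemma 2 and (10) now give
$$\mathcal C_m\ge\theta\,\big(1-N^{-1/2}\big)\left(1-\frac{\log(cN^{D+1})}N\right)\mathcal C_\infty .$$
The relative loss is $O(N^{-1/2}+2^{-m/4})$, and the choice of $N$ proves the theorem. ∎
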